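# *Genus-DP*: A Curvature-Free Mechanism for Differentially Private Fréchet Means over Riemannian Surfaces via Private Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy guarantees for private Fréchet means on manifolds rest on curvature bounds, which a conformal change of metric can destroy. We determine when such bounds can be dropped altogether. Let $N\ge6$ records lie in a public ball of arbitrary radius $r$ on a closed surface of Euler genus $\gamma$, and let $1/N\le\varepsilon\le1$ and $0<\delta\le N^{-2}$. We give an $(\varepsilon,\delta)$-differentially private mechanism whose expected excess Fréchet energy is
$$O\Big(r^2\min\Big\{1,\frac{\log((\gamma+1)/\delta)}{N\varepsilon}\Big\}\Big)$$
for every Riemannian metric, with an absolute constant. This is the optimal worst-case rate within every conformal class. Once $N$ exceeds a constant multiple of $\varepsilon^{-1}\log((\gamma+1)/\delta)$, a density-aware version needs no public ball. With high probability, and up to a negligible resolution term, its error is controlled by the energy of the few most remote records. Both the dimension and the privacy notion are essential. In dimension at least three, and already in dimension two under pure, Gaussian or Rényi privacy, every conformal class contains, for every such $N$, a metric on which no nontrivial worst-case accuracy is possible. Our results concern accuracy and do not bound the running time independently of the metric.

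## I. Introduction

Sensitive data often lie on a curved space. Locations on a terrain and landmarks on an anatomical surface are examples. The relevant metric is rarely homogeneous: weighting length by travel cost or by population density multiplies it by a conformal factor that may vary over many orders of magnitude.

Reimherr et al. [2] extended the Laplace mechanism of Differential Privacy (DP) to Fréchet means on manifolds. Their analysis and its successors [3]–[6] use curvature bounds or special geometry. Under positive curvature they also confine the data to a ball small enough for the Fréchet energy to be convex.

He et al. [1] proposed to make the metric part of the mechanism. They privately estimate the data density, convert it into a conformal factor $\phi$, and release the Fréchet mean of $g^*=\phi g$. They want an error that adapts to the density and does not depend on global curvature. However, the curvature of $\phi g$ involves two derivatives of $\phi$. Their calibration still needs a small ball for the new metric, and their utility bound depends on $\min\phi$. They identify uniformity over the learned metrics as an obstacle to Gaussian and Rényi extensions.

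This leads to the question studied here: *can a Fréchet mean be released privately with an error that is uniform over all conformal factors and adapts to the concentration of the data?*

The answer is yes on surfaces and no in every higher dimension. On a surface, the only remaining trace of the space is the logarithm of its genus. Assume $N\ge6$, $1/N\le\varepsilon\le1$ and $0<\delta\le N^{-2}$, and put $L=\log((\gamma+1)/\delta)$. Our contributions are as follows.

- **The optimal curvature-free rate.** For data in a public ball of any radius $r$ and for $k\le N/6$ centers, the optimal excess energy, in the worst case over metrics, is $\Theta(r^2\min\{1,kL/(N\varepsilon)\})$. The case $k=1$ is the Fréchet mean. The constants are absolute, and the lower bound holds in every conformal class (Theorems V.1 and V.4).
- **Density-awareness.** For $k=1$ and $N\ge CL/\varepsilon$, no public ball is needed. With high probability the error is at most a constant times the energy of the $O(L/\varepsilon)$ records farthest from the mean, plus a negligible resolution term (Theorem V.2).
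- **Geodesic error.** Any surface-valued statistic of sensitivity $\Delta$ can be released within distance $O(\Delta L/\varepsilon)$ (Theorem V.3).
- **The limits of uniformity.** In dimension $d\ge3$, consider conformal factors with $\max\phi/\min\phi\le\Lambda$, where $\Lambda$ exceeds a fixed power of $N$. The optimal rate has $\log\Lambda$ in place of $L$, with constants depending on the base metric (Theorem V.5). Under pure, Gaussian or Rényi privacy, no nontrivial uniform bound exists even on the sphere (Theorem V.6).

The main new tool is a private set of *anchors*. From every starting point, the shortest paths to almost all records pass close to an anchor. Distances to the anchors then reduce a surface of unbounded metric entropy to polynomially many candidate centers.

Section II reviews earlier work and fixes notation. Sections III and IV describe the two stages of the mechanism. Section V states the guarantees and lower bounds, Section VI summarizes the algorithm, and Section VII concludes. Proofs are in the Appendix.

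## II. Related Work and Background

**Differential Privacy over Manifolds.** Besides [1], [2], there are gradient-based mechanisms [3], Gaussian mechanisms [4], [5], diffusion mechanisms calibrated by Ricci curvature [6], and methods for private inference [7]. When the energy is strongly convex and the geometry is bounded, noise addition gives excess energy of order $(N\varepsilon)^{-2}$. We assume neither property. The energy may then have many distant minimizers, so excess energy is our main loss.

**Private Selection.** On a metric space with $m$ points, the exponential mechanism [9] selects $k$ centers at a cost proportional to $k\log m$. This is optimal under pure DP [10]. A net of a surface can be arbitrarily large, so that bound is not uniform over metrics. Approximate DP can avoid dependence on the number of options when few of them matter for each dataset [11]–[13], and Lemma IV.2 is a variant of these mechanisms. Our anchor scan resembles bottom-up hierarchical heavy hitters [14]. Its privacy analysis uses the charging idea from private set cover [10].

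**Planar Metrics.** Non-private candidate sets for clustering in planar graphs appear in [15]. Lemma III.4 adapts known VC-dimension and cutting arguments [16]–[18]. Lemma IV.1 is a standard sparse-cover construction [19], [20]. Our main structural input is due to Bourneuf and Pilipczuk, who build on [21].

Let $\mathcal P$ be a totally ordered partition of the vertices of a weighted graph. For $P\in\mathcal P$, let $W_s(P)$ consist of the parts $Q$ that can be reached from a vertex of $P$ by a path of length at most $s$ visiting only parts $\succeq Q$.

**Theorem II.1** ([19, Theorem 1.7] with $h=5$). *For every finite planar weighted graph and every $\alpha>0$, there is an ordered partition into parts of diameter at most $\alpha$ such that $|W_s(P)|\le C(s/\alpha)^5$ for all parts $P$ and all $s>\alpha$.*

**Fréchet Energy and Risk.** Manifolds are smooth, closed and connected, and metrics are smooth. We write $\rho$ for geodesic distance and $B_r(m_0)$ for a closed ball. Fix $p\in[1,2]$ and $k\ge1$. For $D=(x_1,\dots,x_N)$ and a nonempty set $Z\subset\mathcal M$ with at most $k$ points, define
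$$F_D(Z)=\frac1N\sum_{i=1}^N\rho(x_i,Z)^p,\qquad \mathcal E_D(Z)=F_D(Z)-\min_{|Z'|\le k}F_D(Z').$$
For $k=1$, the minimizers are Fréchet means when $p=2$ and Fréchet medians when $p=1$.

Datasets are adjacent if they differ in one record. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$. The normalized minimax risk of a metric is
$$\mathcal R(g)=\sup_{m_0,\,r}\ \inf_{\mathcal A\ (\varepsilon,\delta)\text{-DP}}\ \sup_{D\in B_r(m_0)^N}\ r^{-p}\,\mathbb E\,\mathcal E_D(\mathcal A(D)).$$
The mechanism knows the metric and the ball.

**Conventions.** Throughout,
$$N\ge6,\qquad 1/N\le\varepsilon\le1,\qquad 0<\delta\le N^{-2}. \tag{1}$$
The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. We use composition, group privacy, the exponential mechanism and AboveThreshold as presented in [8].

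**Table I: Key notation.**

| Symbol | Meaning |
|---|---|
| $\gamma=2-\chi(\mathcal M)$ | Euler genus of a surface |
| $L$ | $\log((\gamma+1)/\delta)$ |
| $G,\ \rho_G$ | Public graph model and its distance |
| $A,\ \mathcal C$ | Private anchors and candidate centers |
| $\Lambda$ | Bound on $\max\phi/\min\phi$ |

## III. Differentially Private Anchor Release

In Sections III and IV, $\mathcal M$ is a surface with an arbitrary metric.

### A. From the Surface to a Graph

**Lemma III.1.** *Let $X\subset\mathcal M$ be finite, with $|X|\ge2$. There is a finite connected weighted graph $G$, embedded in $\mathcal M$, with $X\subset V(G)$ and the following properties.*

1. *We have $\rho_G=\rho$ on $X$. All distances and edge weights in $G$ are at most $2\operatorname{diam}X$.*
2. *Every $U\subset V(G)$ lies in a nonempty connected subgraph $H(U)$ whose complement in $\mathcal M$ is an open disc. This subgraph consists of at most $|U|+2\gamma+1$ shortest paths and $\gamma$ further edges between their vertices.*

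The proof is in Appendix A. Put $H_0=H(\emptyset)$ and $G'=G-V(H_0)$. The graph $G'$ lies in a disc, so it is planar. We have no bound on the size of $G$, and no estimate below uses one.

### B. A Private Scan

Consider a finite totally ordered set $\mathcal P$ and a number $K\ge2$. Each possible record $x$ has a list $W(x)\subset\mathcal P$, and each $Q\in\mathcal P$ has a public list $W^+(Q)\ni Q$. All lists have size at most $K$, and
$$Q,Q'\in W(x),\quad Q\preceq Q'\quad\Longrightarrow\quad Q\in W^+(Q'). \tag{2}$$
Let $n_Q=\#\{i:Q\in W(x_i)\}$. We want a small set containing every $Q$ with a large count. In our application $K$ is polynomial in $N$, so the privacy cost must be logarithmic in $K$.

Given $0<\varepsilon_0\le1$ and $0<\delta_0\le\varepsilon_0/4$, put $\ell=\log(1/\delta_0)$, $\lambda_0=0$ and $\lambda_1=\delta_0/K$. For $n\ge1$, put
$$\lambda_{n+1}=\begin{cases}\lambda_n+\varepsilon_0\min\{\lambda_n,\ 1/K+\lambda_n/\ell\},&\lambda_n<\ell,\\ \infty,&\lambda_n\ge\ell.\end{cases} \tag{3}$$

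**The Scan.** Visit $\mathcal P$ in decreasing order, skipping marked elements. At an unmarked $Q$, *select* it with probability $1-e^{-\lambda_{n_Q}}$ and otherwise *reject* it. On selecting $Q$, mark all of $W^+(Q)$. Output the marked set.

**Lemma III.2.** *The scan is $(4\varepsilon_0,9\delta_0)$-DP. With probability one it marks at most $NK$ elements, including every $Q$ with $n_Q\ge C\ell\log K/\varepsilon_0$.*

The proof is in Appendix B. It rests on (2), which lets each record take part in at most one selection.

### C. From Anchors to Candidate Centers

For a nonempty $A\subset V(G)$, the *detour* through $A$ is
$$\operatorname{dt}_A(z,x)=\min_{a\in A}\{\rho_G(z,a)+\rho_G(a,x)\}-\rho_G(z,x).$$
In the next two statements, $G$ is scaled so that all its distances and edge weights are at most $1$.

**Proposition III.3 (Private Anchors).** *For records in $V(G)$, an $(\varepsilon/2,\delta/2)$-DP mechanism outputs $A\subset V(G)$ such that, with probability one, $|A|\le C(\gamma+1)N^6$ and*
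$$\sum_{i=1}^N\operatorname{dt}_A(z,x_i)\le\frac{C\log(1/\delta)}{\varepsilon}\qquad\text{for every }z\in V(G).$$

**Lemma III.4.** *Let $A\subset V(G)$ be nonempty. Any set of vertices whose vectors $(\rho_G(z,a))_{a\in A}$ are pairwise more than $1/N$ apart in the maximum norm has size at most $(C(|A|+\gamma)N)^6$.*

Keeping one representative of each approximate distance vector completes Stage 1.

**Theorem III.5 (Private Candidate Set).** *For $D\in B_r(m_0)^N$, an $(\varepsilon/2,\delta/2)$-DP mechanism outputs $\mathcal C\subset B_{2r}(m_0)$ such that, with probability one, $|\mathcal C|\le((\gamma+1)N)^C$ and every $z\in B_{2r}(m_0)$ has a representative $z'\in\mathcal C$ with*
$$\sum_{i=1}^N|\rho(z,x_i)-\rho(z',x_i)|\le\frac{Cr\log(1/\delta)}{\varepsilon}. \tag{4}$$

The proofs are in Appendices C and D.

## IV. Differentially Private Fréchet Mean Release

### A. Selecting the Centers

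Stage 2 samples $Z\in\mathcal C^k$ with
$$\mathbb P(Z)\ \propto\ \exp\Big\{-\frac{\varepsilon NF_D(Z)}{4(3r)^p}\Big\}. \tag{5}$$
We call the composition of the two stages *Genus-DP*.

### B. Locating the Dense Region

To remove the public ball, we find one privately. This uses two lemmas, proved in Appendix E.

**Lemma IV.1.** *For every $s>0$, the surface has a finite Borel partition into cells of diameter at most $14s$ such that every ball of radius $s$ meets at most $C(\gamma+1)$ cells.*

**Lemma IV.2.** *Let finitely many options have scores of sensitivity at most $1$. The gap of an option is the maximum score minus its own score. Let $0<\varepsilon_0,\delta_0\le1$ and $t=2+(4/\varepsilon_0)\log(3m/\delta_0)$. Suppose that, for every dataset, at most $m$ options have gap at most $t$. Then sampling among these options with probability proportional to $e^{-\varepsilon_0\,\mathrm{gap}/4}$ is $(\varepsilon_0,\delta_0)$-DP.*

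The density-aware mechanism first selects a radius at which some ball contains almost all records. It then selects a cell near those records, moves the remaining records to a point of that cell, and runs Genus-DP. Appendix F specifies the steps.

## V. Theoretical Guarantees of Privacy and Utility

### A. Privacy and Utility Analysis

**Theorem V.1 (Curvature-Free Release).** *Let $g$ be any metric on a closed surface of Euler genus $\gamma$, and let $B_r(m_0)$ be any ball. Genus-DP is $(\varepsilon,\delta)$-DP, and for every $D\in B_r(m_0)^N$ its output satisfies*
$$\mathbb E\,\mathcal E_D(Z)\le Cr^p\min\Big\{1,\frac{kL}{N\varepsilon}\Big\}.$$
*The same bound holds for $\mathcal E_D(Z)$ with probability at least $1-\delta$.*

Because the constant is absolute, the metric may itself be the output of an earlier private computation, as in [1]. The budgets add, and the bound holds for the energy of the learned metric, whatever that metric is.

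**Theorem V.2 (Density-Aware Release).** *Let $k=1$ and $\tau=\lceil C_1L/\varepsilon\rceil$, where $C_1$ is a sufficiently large absolute constant, and assume $N\ge10\tau$. On every closed Riemannian surface there is an $(\varepsilon,\delta)$-DP mechanism, defined on all of $\mathcal M^N$, with the following property. Let $\eta$ minimize $F_D$, and let $d_1\ge\dots\ge d_N$ be its distances to the records. With probability at least $1-2\delta$, the output $\hat z$ satisfies*
$$\mathcal E_D(\hat z)\le\frac CN\sum_{i=1}^{\tau}d_i^{\,p}+C\big(2^{-1/\delta}\operatorname{diam}\mathcal M\big)^p.$$

The optimal energy is $N^{-1}\sum_{i=1}^N d_i^{\,p}$. Apart from the resolution term, privacy therefore costs a constant times the $\tau$ largest terms of this sum.

**Theorem V.3 (Geodesic Error).** *Let $\eta(D)$ take values in a closed Riemannian surface, with $\rho(\eta(D),\eta(D'))\le\Delta$ for adjacent datasets. There is an $(\varepsilon,\delta)$-DP mechanism whose output is always within distance $C\Delta L/\varepsilon$ of $\eta(D)$.*

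In particular, this applies to the Fréchet mean whenever the sensitivity bound of [2] holds, with no lower bound on curvature. The three theorems are proved in Appendix F.

### B. Optimality and the Limits of Uniformity

**Theorem V.4 (Optimal Rate on Surfaces).** *For every closed Riemannian surface $(\mathcal M,g)$ and $1\le k\le N/6$,*
$$\sup_{\phi>0}\mathcal R(\phi g)\asymp\min\Big\{1,\frac{k\log((\gamma+1)/\delta)}{N\varepsilon}\Big\},$$
*with absolute constants.*

**Theorem V.5 (Higher Dimensions).** *Let $(\mathcal M,g)$ be closed, of dimension $d\ge3$. There is $C_0=C_0(\mathcal M,g)$ such that, for $1\le k\le N/6$ and $\Lambda\ge N^{C_0}$,*
$$\sup_{\max\phi/\min\phi\le\Lambda}\mathcal R(\phi g)\asymp\min\Big\{1,\frac{k\log\Lambda}{N\varepsilon}\Big\},$$
*with constants depending only on $(\mathcal M,g)$. In particular, $\sup_\phi\mathcal R(\phi g)$ does not tend to zero as $N$ grows.*

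**Theorem V.6 (Other Privacy Notions).** *Let $d\ge2$, $k=1$ and $N\ge6$. Fix pure DP, Gaussian DP [23], or Rényi DP of an order greater than one [24], with any finite parameters. Every conformal class on $\mathcal M$ contains a metric whose normalized minimax risk under that notion is at least an absolute constant $c>0$.*

The proofs are in Appendices G and H. Theorem V.6 does not prevent the extensions proposed in [1] from being private. It shows that their accuracy must depend on a restriction of the admissible conformal factors.

## VI. Algorithm Design

**Table II: The Genus-DP mechanism.**

| Theoretical basis | Step | Budget |
|---|---|---|
| Lemma III.1 | Build $G$ on a public net and cut out $H_0$ | None |
| Theorem II.1 | Partition $G'$ at scales $2^{-j}$, $0\le j\le\lceil\log_2N\rceil$ | None |
| Proposition III.3 | Scan every scale and release the anchors | $(\varepsilon/2,\delta/2)$ |
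| Lemma III.4 | Keep one candidate per approximate distance vector | Post-processing |
| Eq. (5) | Sample the centers | $(\varepsilon/2,0)$ |

**Complexity.** Given $G$, Stage 1 takes time polynomial in $|G|$ and $N$, counting arithmetic and sampling operations at unit cost. The partitions are computable in polynomial time by [19]. Stage 2 enumerates $|\mathcal C|^k$ tuples. The size of $G$ depends on the metric, so the running time does too.

## VII. Conclusion

On a closed surface, and under (1), the worst-case price of a private Fréchet mean is determined by the genus and the privacy parameters. No curvature, injectivity-radius or convexity assumption is needed. The same uniformity is impossible in higher dimensions and under pure, Gaussian or Rényi privacy. Two questions remain open here: the optimal dependence on $\Lambda$ under Gaussian and Rényi privacy on surfaces, and whether the anchors can be found without building the whole graph.

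## Appendix

### A. Proof for Lemma III.1

Join each pair of points of $X$ by a minimizing geodesic. By local uniqueness of geodesics, two such segments meet in finitely many points and subsegments. Their union is therefore a finite embedded graph. Weight its edges by length. Distances on $X$ are exact, and every vertex is within $\frac12\operatorname{diam}X$ of $X$, so all distances are at most $2\operatorname{diam}X$.

Add edges between existing vertices inside faces, allowing loops and parallel edges, until every face is a disc. Give the new edges weight $2\operatorname{diam}X$. This changes no distance and proves property 1.

Fix a shortest-path tree $T$ rooted at a vertex $o$. The tree–cotree decomposition [22] gives a set $E_0$ of $\gamma$ non-tree edges such that $\mathcal M\setminus(T\cup E_0)$ is an open disc. Let $H(U)$ consist of $o$, the edges $E_0$, and the tree paths from $o$ to $U$ and to the endpoints of $E_0$. It is obtained from $T\cup E_0$ by repeatedly deleting leaves, so its complement is still an open disc. ∎

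### B. Proof for Lemma III.2

**Step 1: Size.** By (2), once an element of $W(x)$ is selected, all unvisited elements of $W(x)$ are marked. Hence each $W(x)$ contains at most one selected element, and none of its elements is tested afterwards. Since $\lambda_0=0$, every selected element lies in the list of some record. There are therefore at most $N$ selections and $NK$ marked elements.

**Step 2: Large counts.** For $n\ge1$, while $\lambda_n<1/K$, recursion (3) multiplies $\lambda_n$ by $1+\varepsilon_0$. This phase takes $O(\ell/\varepsilon_0)$ steps. Afterwards each increment is at least $\varepsilon_0\max\{1/K,\lambda_n/\ell\}$. The sequence reaches $\ell/K$ in $O(\ell/\varepsilon_0)$ further steps, and reaches $\ell$ in another $O(\ell\log K/\varepsilon_0)$ steps. It then becomes infinite. An element with $\lambda_{n_Q}=\infty$ cannot be rejected, so it ends up marked.

**Step 3: Adding a record.** Let $\mathbb P$ and $\mathbb P^+$ be the laws of the run on a dataset and on that dataset with $x$ added. The counts $n_Q$ refer to the smaller dataset. A run with selected set $S$ and rejected set $R$ has $\mathbb P$-probability
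$$\prod_{Q\in S}\big(1-e^{-\lambda_{n_Q}}\big)\prod_{Q\in R}e^{-\lambda_{n_Q}}.$$
Under $\mathbb P^+$, the count $n_Q$ becomes $n_Q+1$ for $Q\in W(x)$. Rejection factors can only decrease, and at most one selection factor changes.

Under $\mathbb P^+$, the probability of selecting some $Q\in W(x)$ with $n_Q=0$ is at most $K\lambda_1=\delta_0$. On every other run, the selection factor grows by a factor of at most $1+\varepsilon_0$. If $\lambda_{n_Q}<\ell$, this follows from $\lambda_{n_Q+1}\le(1+\varepsilon_0)\lambda_{n_Q}$ and the concavity of $1-e^{-\lambda}$. Otherwise it follows from $(1-\delta_0)^{-1}\le1+\varepsilon_0$. Thus $\mathbb P^+(E)\le e^{\varepsilon_0}\mathbb P(E)+\delta_0$ for every event $E$.

**Step 4: Removing a record.** Let $\Sigma_t$ be the sum of $\lambda_{n_Q}$ over the elements of $W(x)$ rejected by time $t$, and let $\Sigma$ be its final value. Under $\mathbb P$, the process
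$$e^{\Sigma_t}\,\mathbf 1\{\text{no element of }W(x)\text{ has been selected by time }t\}$$
is a nonnegative supermartingale starting at $1$. By Step 1 it attains the value $e^\Sigma$. The maximal inequality gives $\mathbb P(\Sigma\ge\ell)\le\delta_0$.

On a run with $\Sigma<\ell$, recursion (3) and $\lambda_1\le\varepsilon_0/K$ give
$$\sum_{Q\in R\cap W(x)}(\lambda_{n_Q+1}-\lambda_{n_Q})\le K\frac{\varepsilon_0}{K}+\frac{\varepsilon_0\Sigma}{\ell}\le2\varepsilon_0.$$
Selection factors are no smaller under $\mathbb P^+$. Hence $\mathbb P(E)\le e^{2\varepsilon_0}\mathbb P^+(E)+\delta_0$.

A substitution is a removal followed by an addition. This gives parameters $4\varepsilon_0$ and $(1+e^{2\varepsilon_0})\delta_0\le9\delta_0$. ∎

### C. Proof for Proposition III.3

**Step 1: Construction.** Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$, apply Theorem II.1 to $G'$ with $\alpha=2^{-j}$.

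For $x\in V(G')$, let $W(x)$ consist of the parts $Q$ reachable from $x$ by a path in $G'$ of length at most $2$ that visits only parts $\succeq Q$. Set $W(x)=\emptyset$ for $x\in V(H_0)$, and set $W^+(Q)=W_4(Q)$. Concatenating two paths at $x$ proves (2). All lists have size at most $K_j=C2^{5j}$.

Run the scan at scale $j$ with parameters
$$\varepsilon_j=2^{-j/2}\varepsilon/32,\qquad\delta_j=\delta\varepsilon_j/4.$$
Since $\sum_j4\varepsilon_j\le\varepsilon/2$ and $\sum_j9\delta_j\le\delta/2$, the scans together have the stated privacy. By (1), $\log(1/\delta_j)\le C\log(1/\delta)$. Scan $j$ therefore marks every part whose count is at least
$$\tau_j=C(j+1)2^{j/2}\log(1/\delta)/\varepsilon.$$

Let $A$ contain one fixed vertex of each marked part at each scale. Also include a maximal $2^{-J}$-separated set of vertices on each of the shortest paths covering $V(H_0)$. Then
$$|A|\le N\sum_jK_j+(2\gamma+1)(2^J+1)\le C(\gamma+1)N^6.$$

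**Step 2: Few paths avoid the anchors.** Fix $z$ and $j$, and choose a shortest path $\pi_i$ from $z$ to each $x_i$. Let $I$ be the set of indices whose paths avoid both $V(H_0)$ and the parts marked at scale $j$.

Suppose $I\ne\emptyset$. Let $Q$ be the least part met by any $\pi_i$ with $i\in I$, say by $\pi_{i_0}$. For each $i\in I$, follow $\pi_i$ from $x_i$ back to $z$, and then follow $\pi_{i_0}$ to $Q$. This walk lies in $G'$, has length at most $2$, and visits only parts $\succeq Q$. Hence $n_Q\ge|I|$. Since $Q$ is unmarked, $|I|<\tau_j$.

For $i\notin I$, the path $\pi_i$ passes within $2^{-j}$ of $A$. Consequently
$$\#\{i:\operatorname{dt}_A(z,x_i)>2^{1-j}\}<\tau_j.$$

**Step 3: Summing over scales.** Every detour is at most $2$, so
$$\sum_i\operatorname{dt}_A(z,x_i)\le N2^{1-J}+\sum_{j=1}^J2^{2-j}\tau_j\le\frac{C\log(1/\delta)}{\varepsilon}.\qquad∎$$

### D. Proofs for Lemma III.4 and Theorem III.5

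**Proof for Lemma III.4.** If $H(A)$ is a single vertex, then $|A|=1$ and the claim is immediate. Otherwise cut $\mathcal M$ along $H(A)$. This gives a graph $\widetilde G$ drawn in a closed disc, whose boundary has length $b\le2(|A|+3\gamma+1)$.

Fix a copy in $\widetilde G$ of each vertex $z$. For a boundary vertex $v$, let $f_z(v)$ be the distance from that copy to $v$ in $\widetilde G$. The function $f_z$ is $1$-Lipschitz along the boundary and is at most $1+b$. Let $\bar v$ be the image of $v$ in $G$. Following a shortest path until it first meets $H(A)$ shows that
$$\rho_G(z,a)=\min_v\{f_z(v)+\rho_G(\bar v,a)\},\qquad a\in A. \tag{6}$$

Put $\alpha=1/(3N)$. Choose a set $S$ of at most $1+b/\alpha$ boundary vertices such that every boundary vertex is within boundary distance $\alpha$ of $S$. Define
$$Y=S\times(\alpha\mathbb Z\cap[0,1+b]),\qquad Y_z=\{(v,h)\in Y:f_z(v)\le h\}.$$

We claim that the sets $Y_z$ shatter no four elements $(v_i,h_i)$. Two elements with the same $v$ cannot be shattered, so suppose that $v_1,\dots,v_4$ are distinct and in cyclic order. Suppose that $Y_z$ picks exactly elements $1,3$ and $Y_{z'}$ picks exactly elements $2,4$. By planarity, a shortest path from $z$ to some $v_i$ with $i$ odd meets a shortest path from $z'$ to some $v_j$ with $j$ even. Exchanging their tails gives
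$$h_i+h_j<f_z(v_j)+f_{z'}(v_i)\le f_z(v_i)+f_{z'}(v_j)\le h_i+h_j,$$
a contradiction.

By the Sauer–Shelah lemma there are at most $(|Y|+1)^3\le(C(|A|+\gamma)N)^6$ distinct sets $Y_z$. If $Y_z=Y_{z'}$, then $|f_z-f_{z'}|$ is at most $\alpha$ on $S$ and at most $3\alpha$ at every boundary vertex. By (6), the two distance vectors are then within $1/N$. ∎

**Proof for Theorem III.5.** Scale the metric so that $8r=1$. Let $X\subset B_{2r}(m_0)$ be a finite $r/N$-net with at least two points, and build $G$ by Lemma III.1. Round each record to a nearest point of $X$, breaking ties in a fixed order, and apply Proposition III.3.

Let $\mathcal C\subset X$ be a maximal set whose distance vectors to $A$ are pairwise more than $1/N$ apart. This is post-processing, and Lemma III.4 bounds $|\mathcal C|$.

For $z\in X$, choose $z'\in\mathcal C$ whose vector is within $1/N$ of that of $z$. For every $x\in X$,
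$$\rho(z',x)\le\min_{a\in A}\{\rho_G(z',a)+\rho_G(a,x)\}\le\rho(z,x)+\operatorname{dt}_A(z,x)+1/N.$$
The same holds with $z$ and $z'$ exchanged. Summing over the rounded records proves (4) for these records and for $z\in X$. Rounding the records and a general $z$ adds at most $3r$ to the sum. ∎

### E. Proofs for Lemmas IV.1 and IV.2

**Proof for Lemma IV.1.** Build $G$ on a finite $s$-net $X$ of $\mathcal M$, and put $\alpha=3s$. Choose a maximal $\alpha$-separated vertex set on each shortest path covering $V(H_0)$. Apply Theorem II.1 to $G'$ at scale $\alpha$.

If a vertex $v$ is within $\alpha$ of $V(H_0)$, label it by a chosen vertex within $2\alpha$. Otherwise label it by the least part meeting the graph ball $B^G_\alpha(v)$. Vertices with a common label are within $4\alpha$ of each other.

Consider the labels of the vertices $v\in B^G_\alpha(u)$. Labels of the first kind lie within $3\alpha$ of $u$, so there are at most seven on each shortest path. For a label $Q$ of the second kind, the route along shortest paths from $u$ to $v$ to $Q$ stays in $B^G_\alpha(v)$. Hence $Q\in W_{2\alpha}(P)$, where $P$ is the part containing $u$. In total there are at most $7(2\gamma+1)+C$ labels.

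Give each point of $\mathcal M$ the label of its nearest point in $X$, with fixed tie-breaking. Cells have diameter at most $4\alpha+2s=14s$. The points of a ball of radius $s$ round into one graph ball of radius $3s=\alpha$, which proves the second claim. ∎

**Proof for Lemma IV.2.** Let $w,w'$ be the unnormalized weights for adjacent datasets, with totals $T,T'\ge1$. Gaps change by at most $2$, so an option available for only one dataset has gap greater than $t-2$ there. Put $b=me^{-\varepsilon_0(t-2)/4}=\delta_0/3$. For every set $S$ of options,
$$w(S)\le e^{\varepsilon_0/2}w'(S)+b,\qquad T'\le(e^{\varepsilon_0/2}+b)T.$$
Therefore
$$\frac{w(S)}T\le e^{\varepsilon_0/2}(e^{\varepsilon_0/2}+b)\frac{w'(S)}{T'}+b\le e^{\varepsilon_0}\frac{w'(S)}{T'}+\delta_0.\qquad∎$$

### F. Proofs for Theorems V.1–V.3

**Proof for Theorem V.1.** On $\mathcal C^k$, the loss $NF_D$ has sensitivity at most $(3r)^p$. Thus (5) is $\varepsilon/2$-DP for each fixed $\mathcal C$, and composition gives privacy.

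A center outside $B_{2r}(m_0)$ can be replaced by $m_0$ without increasing its distance to any record. So some optimal set lies in $B_{2r}(m_0)$. By (4), replacing its centers by their representatives increases $NF_D$ by at most
$$p(3r)^{p-1}\cdot k\cdot Cr\log(1/\delta)/\varepsilon.$$
With probability at least $1-e^{-u}$, the exponential mechanism loses at most a further $4(3r)^p(k\log|\mathcal C|+u)/\varepsilon$. By (1), $\log|\mathcal C|\le CL$. Integrating in $u$, or taking $u=\log(1/\delta)$, gives the bound $Cr^pkL/(N\varepsilon)$. Finally, $\mathcal E_D(Z)\le(3r)^p$ always. ∎

**Proof for Theorem V.2.** Each of the three steps below has budget $(\varepsilon/3,\delta/3)$. These parameters satisfy (1) because $N\ge10\tau$.

*Step 1: Radius.* Consider the radii $2^{-j}\operatorname{diam}\mathcal M$ for $0\le j\le\lceil1/\delta\rceil$, and call the smallest one $s_0$. The query
$$u(s)=\min_{y\in\mathcal M}\#\{i:\rho(y,x_i)>s\}$$
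has sensitivity $1$. Run AboveThreshold through the radii in increasing order, stopping when the noisy value of $u(s)$ is at most the noisy threshold $2\tau$. If it never stops, use the largest radius.

With probability at least $1-\delta$, all noise variables have magnitude at most $C\log(1/\delta)/\varepsilon\le\tau/2$. Since $u(s)<\tau$ for $s\ge d_\tau$, on this event the selected radius satisfies
$$u(s)\le3\tau,\qquad s\le\max\{2d_\tau,s_0\}. \tag{7}$$

*Step 2: Center.* Take the partition of Lemma IV.1 at scale $s$. Score a cell by the number of records whose ball of radius $s$ meets it. At most $C(\gamma+1)N$ cells have positive score.

Apply Lemma IV.2 with $m=C(\gamma+1)N+1$, after adding a dummy option of constant score $t+1$. Options with gap at most $t$ have positive score, so the hypothesis holds for every dataset. For large $C_1$ we have $t\le\tau$. Let $m_0$ be a fixed point of the selected cell, or a fixed point of $\mathcal M$ if the dummy is selected.

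Under (7), the best score is at least $N-3\tau$. The selected score is then at least $N-4\tau>t+1$. So a cell is selected, and the set $O$ of records outside $B_r(m_0)$, with $r=15s$, has size at most $4\tau$.

*Step 3: Release.* Replace each record outside $B_r(m_0)$ by $m_0$, obtaining $\bar D$. This map preserves adjacency. Apply Theorem V.1 to $\bar D$. With probability at least $1-\delta$, the output $\hat z\in B_{2r}(m_0)$ satisfies $NF_{\bar D}(\hat z)\le NF_{\bar D}(\eta)+C\tau r^p$. Restoring the records in $O$ gives
$$N\mathcal E_D(\hat z)\le C\tau r^p+|O|\,\rho(\eta,m_0)^p+\sum_{i\in O}\rho(\hat z,x_i)^p.$$

Since $N\ge10\tau$, some record lies in both $B_r(m_0)$ and $B_{d_\tau}(\eta)$. Hence
$$\rho(\eta,m_0)\le d_\tau+r,\qquad\rho(\hat z,x_i)\le\rho(\eta,x_i)+d_\tau+3r.$$
Moreover, $\tau d_\tau^{\,p}\le\sum_{i\le\tau}d_i^{\,p}$ and $\sum_{i\in O}\rho(\eta,x_i)^p\le4\sum_{i\le\tau}d_i^{\,p}$. Together with (7), these bounds give $N\mathcal E_D(\hat z)\le C\sum_{i\le\tau}d_i^{\,p}+C\tau s_0^p$. ∎

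**Proof for Theorem V.3.** Use Lemma IV.2 with budget $(\varepsilon,\delta)$ and $m=C(\gamma+1)$, so that $t\le CL/\varepsilon$. Take the partition of Lemma IV.1 at scale $s=(t+1)\Delta$, and score a cell $U$ by $-\rho(\eta(D),U)/\Delta$. The maximum score is zero, and every cell with gap at most $t$ meets $B_s(\eta(D))$. The lemma therefore applies. A fixed point of the selected cell is within $15s$ of $\eta(D)$. ∎

### G. The Hard Instances

We first encode a graph in a conformal factor.

**Lemma G.1.** *Let $\Gamma$ be a finite connected simple graph with unit edges, whose diameter as a length space is at most $12$. Suppose it is embedded in $(\mathcal M,g)$ with smooth edges. For $0<\theta<1$, there are a smooth $\phi>0$ and a Borel map $\pi:\mathcal M\to\Gamma$ such that*
$$\rho_{\phi g}(v,v')\le(1+\theta)\rho_\Gamma(v,v'),\qquad\rho_{\phi g}(z,v)\ge\rho_\Gamma(\pi z,v)$$
*for all vertices $v,v'$ and all $z\in\mathcal M$. If $d\ge3$, every such graph with $V\ge2$ vertices has an embedding for which $\max\phi/\min\phi\le(V/\theta)^{C(\mathcal M,g)}$.*

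*Proof.* Divide each edge $e$ into two outer pieces and a middle piece. Choose a smooth nondecreasing $\chi_e:e\to[0,1]$ equal to $0$ on one outer piece and $1$ on the other. Choose $h>0$ so small that:

- each middle piece is more than $4h$ from every other edge;
- outer pieces at different vertices are more than $4h$ apart;
- within distance $2h$ of an edge, the nearest point on that edge is unique, and depends smoothly on the point when it is interior.

Let $U$ be the closed $h$-neighborhood of $\Gamma$. If $z\in U$ has a nearest point $y\in e$, let $\pi z$ be the point with coordinate $\chi_e(y)$ on the unit edge $e$. This is well defined. Locally, $\pi$ is constant or is a smooth map into one edge. Its gradient norm $\omega$ is continuous and has integral $1$ along each edge. Extend $\pi$ by a constant outside $U$, and extend $\omega$ continuously with values in $[0,\max\omega]$.

Let $b$ be the largest $g$-length of an edge, and put
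$$w_0=\omega+24\min\{\rho_g(\cdot,\Gamma),h\}/h^2.$$
Choose a smooth $w$ with $w_0+\theta/(2b)\le w\le w_0+\theta/b$, and set $\phi=w^2$.

Each edge now has length at most $1+\theta$. A path from a vertex that stays in $U$ is at least as long as its image under $\pi$. A path from a vertex that leaves $U$ has length at least $\int_0^h24u/h^2\,du=12$. This proves both inequalities.

For $d\ge3$, work in a fixed chart. Put the vertices at $(i/V,i^2/V^2,i^3/V^3,0,\dots,0)$ and use straight edges divided into thirds. No four vertices are coplanar, so this is an embedding. All pieces have endpoints with denominator $3V^3$, so disjoint pieces are at least $V^{-C}$ apart. Straight segments in the chart have a uniform tubular radius. We may thus take $h\ge V^{-C}$ and $\omega\le V^C$, which gives the ratio bound. ∎

**The Graph.** Fix integers $m\ge2$ and $q\ge1$. A *block* has two poles $a,b$, an item $u_{j,y}$ for each $j\in[q]$ and $y\in[m]$, and a vertex $c_\sigma$ for each word $\sigma\in[m]^q$. Join $c_\sigma$ to $a$, to $b$, and to $u_{j,\sigma_j}$ for every $j$.

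Form $\Gamma$ from $k$ blocks by joining the pole $a$ of each block to a common root $o$ through a stem of four edges. Every point is within distance $6$ of $o$. If $q=1$, then $\Gamma$ is planar. If $m=2$, its number of edges $E$ satisfies $E+1\le4k\,4^q$.

**The Datasets.** Let $n=\lfloor N/k\rfloor\ge6$, and let $t\ge2$ be an integer with $3qt\le n$. Assign $n$ or $n+1$ records and a secret word $\sigma$ to each block. Put $t$ records at each $u_{j,\sigma_j}$, and divide the rest as evenly as possible between the poles. Using the center $c_\sigma$ in each block gives energy $1$.

**Lemma G.2.** *Any set $Z\subset\Gamma$ of at most $k$ centers determines a guess of the $kq$ secret letters such that, if $H$ letters are wrong, then $F_D(Z)\ge1+tH/(2N)$.*

*Proof.* Since $x^p-1\ge p(x-1)$, it suffices to show that $\sum_i(\rho_\Gamma(x_i,Z)-1)\ge tH/2$. Assign each center to the block in which, or on whose stem, it lies. Assign the root to the first block. A record is at distance at least $4$ from every center assigned to another block.

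Consider a block with one center $z$ and $n'$ records. If $z$ is on the stem, moving it to $a$ only helps this block. So suppose $z$ is at distance $s\in[0,1]$ from $c_{\hat\sigma}$ on an edge $c_{\hat\sigma}v$. Guess $\hat\sigma$, and let $h$ be its number of wrong letters.

The block is bipartite. Thus the $n_v$ records at $v$ are at distance $1-s$ from $z$, and all others are at distance at least $1+s$. The $th$ records corresponding to wrong letters are at distance at least $3-s$. These bounds are below $4$, so they also hold for the distance to $Z$. The block contributes at least
$$s(n'-2n_v)+(2-2s)th.$$
If $v$ is a pole, then $n'-2n_v\ge qt-1$. If $v$ is an item, then $n'-2n_v\ge n-2t$. Both bounds are at least $qt/2\ge th/2$, so the contribution is at least $th/2$.

In the other blocks, guess a fixed word. Suppose $e$ blocks have no center and $e'$ have more than one. Then $e'\le e$, and together these blocks contribute at least $3ne-(n+1)e'\ge ne\ge(e+e')qt/2$. ∎

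**Transfer to the Manifold.** Apply Lemma G.1 with $\theta=1/(180N)$. The datasets lie in $B_7(o)$, and their optimal energy is at most $1+3\theta$. Applying Lemma G.2 to $\pi Z$ gives
$$\mathcal E_D(Z)\ge\frac{tH}{2N}-\frac1{60N}. \tag{8}$$
Suppose the letters are independent and uniform, and every private mechanism misses each letter with probability at least $1/30$. Since $t\ge2$, (8) then yields
$$\mathcal R(\phi g)\ge\frac{kqt}{120\cdot49\,N}. \tag{9}$$

### H. Proofs for Theorems V.4–V.6

Changing one letter changes $t$ records. By group privacy, the corresponding output laws satisfy
$$\mathbb P(S)\le e^{t\varepsilon}\big(\mathbb P'(S)+t\delta\big). \tag{10}$$
We use this in a standard packing argument and a standard reconstruction argument.

**Large alphabet.** Take $q=1$ and
$$t=\min\Big\{\lfloor n/3\rfloor,\ \max\big\{2,\lfloor\log(1/\delta)/(2\varepsilon)\rfloor\big\}\Big\}.$$
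If $t\varepsilon\le\frac12\log(1/\delta)$, then $e^{t\varepsilon}t\delta\le N\sqrt\delta/3\le1/3$. Otherwise $t=2$ and $e^{t\varepsilon}t\delta\le2e^2/36<0.42$.

Fix all letters but one, and compare each value of that letter with one reference value. By (10), the letter is guessed correctly with probability at most $e^{t\varepsilon}/m+0.42$. This is at most $1/2$ for large $m$. The graph is planar, so it embeds in every surface, and (9) gives
$$\sup_\phi\mathcal R(\phi g)\ge c\min\Big\{1,\frac{k\log(1/\delta)}{N\varepsilon}\Big\}. \tag{11}$$

**Binary alphabet.** Given an integer $q_0\ge1$, take
$$m=2,\qquad t=\min\{\lfloor n/3\rfloor,\lfloor2/\varepsilon\rfloor\},\qquad q=\min\{q_0,\lfloor n/(3t)\rfloor\}.$$
Then $qt\ge c\min\{n,q_0/\varepsilon\}$ and $e^{t\varepsilon}t\delta\le e^2/(3N)<0.42$.

With the other letters fixed, let $\beta_1,\beta_2$ be the error probabilities for the two values of a letter. By (10), $1-\beta_1\le e^2\beta_2+0.42$, so their average exceeds $1/30$. Whenever $\Gamma$ embeds in $\mathcal M$, (9) gives
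$$\mathcal R(\phi g)\ge c\min\Big\{1,\frac{kq_0}{N\varepsilon}\Big\}. \tag{12}$$

**Proof for Theorem V.4.** The upper bound is Theorem V.1. If $\gamma<\delta^{-2}$, then $L\le C\log(1/\delta)$ and (11) is the lower bound.

Otherwise $\gamma\ge N^4$. Take $q_0=\lfloor\frac12\log_4\gamma\rfloor\ge cL$. Then $E+1\le4k\sqrt\gamma\le\gamma$. Any rotation system embeds a connected graph with $E$ edges in an orientable surface of Euler genus at most $E$. By the classification of surfaces, the graph then embeds in every closed surface of Euler genus at least $E+1$, orientable or not. So (12) applies. ∎

**Proof for Theorem V.5.** Constants in this proof may depend on $(\mathcal M,g)$.

For the upper bound, take a maximal $r/N$-separated subset of $B_{2r}(m_0)$ in the metric $\phi g$. In the metric $g$, it is $r/(N\sqrt{\max\phi})$-separated and lies in a ball of radius $2r/\sqrt{\min\phi}$. Since $(\mathcal M,g)$ is doubling, it has at most $(N\Lambda)^C$ points. Running (5) on this set gives expected excess at most $Cr^p\min\{1,k\log\Lambda/(N\varepsilon)\}$.

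For the lower bound, the binary graph has at most $N4^{q_0}$ vertices. Lemma G.1 realizes it with conformal ratio at most $(180N^24^{q_0})^C$. If $C_0$ is large enough, this is at most $\Lambda$ for some integer $q_0\ge c\log\Lambda$. Now apply (12). ∎

**Proof for Theorem V.6.** Under each notion, adjacent datasets satisfy $\mathbb P(S)\le\psi(\mathbb P'(S))$ for a fixed nondecreasing $\psi$ with $\psi(u)\to0$ as $u\to0$. For pure DP, take $\psi(u)=e^\varepsilon u$. For $\mu$-Gaussian DP, take $\Phi(\Phi^{-1}(u)+\mu)$, where $\Phi$ is the normal distribution function [23]. For $(\alpha,\varepsilon)$-Rényi DP, take $(e^\varepsilon u)^{1-1/\alpha}$ [24].

Let $k=q=1$ and $t=\lfloor N/3\rfloor\ge N/4$. Choose $m$ so large that the $t$-fold iterate of $\psi$ at $1/m$ is at most $1/2$. The graph is planar, so it embeds in $\mathcal M$.

On a fixed reference dataset of the construction, some letter is guessed with probability at most $1/m$. On the dataset whose secret is that letter, it is guessed with probability at most $1/2$. By (8), the expected excess on this dataset is at least $1/16-1/(60N)$. The ball has radius $7$, so the normalized risk is bounded below by an absolute constant. ∎
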